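# Submodular Functions Determined by the Edges of a Cut

Claude

*Autonomous unpublished manuscript*

We study functions of the cuts of a graph which depend only on the bipartite graph of crossing edges, are not constant, and are submodular on every connected graph. Any such function with integer values is shown to be at least the cut-rank over a fixed finite field, and this bound is best possible. Any such function with real values is bounded on the same sets of cuts as the number of edges, the matching number, or the cut-rank. Those which induce the split decomposition of graphs are completely characterized. These results concern Cunningham's question of how many other decompositions his theory of submodular functions contains. We also construct submodular functions which induce the decompositions of set families and of Boolean functions, and show that no functions inducing the split decomposition can determine every graph.

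## 1. Introduction

Let $G$ be a simple graph with vertex set $E$. For $A\subseteq E$ put $\bar A=E\setminus A$. The *cut matrix* of $A$ is the submatrix of the adjacency matrix with rows $A$ and columns $\bar A$. Unless otherwise stated, matrices have entries 0 and 1. A *line* is a row or a column, and $J_{m,n}$ is the $m\times n$ matrix of ones.

A *measure* is a real function $\varphi$ of matrices which vanishes on zero and empty matrices, and is unchanged by permuting rows or columns, transposing, and deleting zero lines. Write $\varphi_G(A)$ for its value on the cut matrix of $A$. Thus $\varphi_G(A)$ depends only on the edges leaving $A$. We call $\varphi$ *submodular* if

$$\varphi_G(A)+\varphi_G(B)\ge \varphi_G(A\cap B)+\varphi_G(A\cup B)$$

for every connected graph $G$ and all $A,B\subseteq E$. The measure $\iota$ which equals 1 on every non-zero matrix is submodular. Its multiples are called *trivial*. Three further examples will be needed.

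**Example 1.** *(Edges.)* Let $\sigma(M)$ be the number of ones in $M$. Then $\sigma_G$ is the ordinary cut function.

**Example 2.** *(Matchings.)* Let $\nu(M)$ be the largest number of ones of $M$ with no two on a line. Sæther and Telle [11] proved that $\nu$ is submodular.

**Example 3.** *(Ranks.)* Let $\rho_0(M)$ be the rank of $M$ over $\mathbb Q$. For a prime power $q$, let $\rho_q(M)$ be the logarithm to base $q$ of the order of the group generated by the rows of $M$ modulo $q$. For a prime $p$, the measure $\rho_p$ is the *cut-rank* over $GF(p)$; see [2], [8], [10]. Throughout, $q$ ranges over 0 and the prime powers.

We recall the decomposition of Cunningham [4]. Let $f$ be submodular on the subsets of $E$, with $f(\emptyset)=0$. Its *connectivity function* is $c_f(A)=f(A)+f(\bar A)-f(E)$. The function $f$ is *non-separable* if the minimum of $c_f$ over non-empty proper subsets is positive. A *split* of such an $f$ is a partition $\{E_1,E_2\}$ attaining this minimum with $|E_1|,|E_2|\ge2$. Given a split and a new element $e$, the *marker*, define $f_1$ on $E_1+e$ by

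$$f_1(A)=f(A),\qquad f_1(A+e)=f(A\cup E_2)+f(E_1)-f(E)\qquad(A\subseteq E_1). \tag{1}$$

Define $f_2$ in the same way, and write $f\to\{f_1,f_2\}$.

This operation accounts for known decompositions of networks, graphs and matroids. At the end of Section 3 of [4], Cunningham asks how far it accounts for the further decompositions in [3] and [5]. He notes that a suitable function might exist without having a natural definition.

A basic case is the *split decomposition* of a connected graph $G$. A *split* of $G$ is a partition $\{E_1,E_2\}$ with $|E_1|,|E_2|\ge2$ whose crossing edges form a complete bipartite graph. The graph $G_i$ is the subgraph induced by $E_i$, with a marker joined to the vertices which have a neighbour in the other part. We write $G\to\{G_1,G_2\}$.

Cut-rank is known to detect these splits. Taking "natural" to mean "given by a measure", we find all the natural functions which do so. We then show that cut-rank is also the limit of what submodular measures can achieve.

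Section 2 states the main theorems. Section 3 treats width parameters and the recovery of a graph from its function. Section 4 constructs functions for set families and Boolean functions, and Section 5 proves the main theorems. We first record the properties of Example 3 and deal with direct sums.

**Proposition 4.** *Each $\rho_q$ is a submodular measure, and $\rho_p\le\rho_{p^j}\le\rho_0\le2^{\rho_p}$ for every prime $p$ and $j\ge 1$. If $M\ne0$, then $\rho_q(M)=1$ when the non-zero rows of $M$ are all equal, and $\rho_q(M)\ge2$ otherwise.*

**Proof.** Let $p^{v_1},\dots,p^{v_r}$ be the exact powers of $p$ dividing the $r=\rho_0(M)$ non-zero invariant factors of $M$. Then $\rho_{p^j}(M)=\sum_i\max(0,1-v_i/j)$. This gives invariance under transposition and the first two inequalities. A row is determined by its entries in a column basis over $GF(p)$, which gives the third.

Let $N$ be the adjacency matrix of $G$, and let $q>0$. Choose $x$ uniformly in $(\mathbb Z/q)^E$. The joint entropy, to base $q$, of the pairs $(x_i,(Nx)_i)$ with $i\in A$ is $|A|+(\rho_q)_G(A)$. Entropy is submodular, so $\rho_q$ is too. With dimension in place of entropy, the same argument applies to any symmetric matrix over a field, and in particular to $\rho_0$.

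Finally, two distinct non-zero rows contain a $2\times2$ submatrix of determinant $\pm1$. ∎

**Proposition 5.** *Every submodular measure can be written $\varphi=\beta\iota+\psi$, where $\beta\ge0$, $\psi\ge 0$, $\psi(M\oplus N)=\psi(M)+\psi(N)$ for all $M,N$, and $\psi_G$ is submodular for every graph $G$, connected or not. If $\varphi$ is integer-valued, then so are $\beta$ and $\psi$.*

**Proof.** Sets $A,B$ divide a graph into the cells $W=A\cap B$, $X=A\setminus B$, $Y=B\setminus A$ and $Z=\bar A\cap\bar B$. Making each cell a clique changes none of the four cut matrices in the submodular inequality. So that inequality holds whenever this operation makes the graph connected.

For non-zero $M,N$ put $d(M,N)=\varphi(M)+\varphi(N)-\varphi(M\oplus N)$. Take disjoint bipartite graphs with non-zero matrices $M,K,N$. Place their rows in $W,W,Y$ and their columns in $X,Y,Z$, respectively. We obtain

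$$\varphi(K)+\varphi(M\oplus N)\ge\varphi(M\oplus K)+\varphi(N),$$

that is, $d(M,K)\ge d(M,N)$. Since $K,N$ are arbitrary and $d$ is symmetric, $d$ is a constant $\beta$. Placing $M$ between $X$ and $Z$, and $N$ between $Y$ and $Z$, with $W=\emptyset$, gives $\beta\ge0$. The measure $\psi=\varphi-\beta\iota$ is additive on direct sums, and the claim about integrality follows.

Given any $G,A,B$, add four disjoint edges on new vertices, joining $W$ to $X$, $W$ to $Y$, $X$ to $Z$ and $Y$ to $Z$. Each of the four cut matrices gains a $2\times 2$ identity matrix as a direct summand. The inequality for $\varphi$ now applies, and reduces to the inequality for $\psi_G$. Taking $B=\bar A$ gives $\psi\ge0$. ∎

## 2. Lower bound theorems

For integer values there is an exact lower bound.

**Theorem 6.** *Let $\varphi$ be a non-trivial, integer-valued, submodular measure. Then there is a prime $p$ such that*

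$$\varphi(M)\ge\rho_p(M)\quad\text{for every matrix }M.$$

*If $\varphi(J_{n,n})$ is unbounded, then moreover $\varphi\ge\nu$.*

The matrix $J-I$ of order $p+1$ is singular modulo $p$ and modulo no other prime, so the measures $\rho_p$ are pairwise incomparable. They are therefore precisely the minimal non-trivial integer-valued submodular measures.

For real values we call two measures *equivalent* if they are bounded on the same sets of matrices. By Proposition 4 all the $\rho_q$ are equivalent. It turns out that Examples 1–3 exhaust the possibilities.

**Theorem 7.** *Let $\varphi$ be a non-trivial submodular measure.*

(a) *If $\varphi(J_{1,n})$ is unbounded, then $\varphi$ is equivalent to $\sigma$.*

(b) *If $\varphi(J_{1,n})$ is bounded and $\varphi(J_{n,n})$ is not, then $\varphi$ is equivalent to $\nu$.*

(c) *If $\varphi(J_{n,n})$ is bounded, then $\varepsilon\rho_p\le\varphi\le C\rho_0$ for some prime $p$ and constants $\varepsilon,C>0$ depending on $\varphi$. In particular, $\varphi$ is equivalent to $\rho_2$.*

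Both theorems rest on the following characterization, in which a single equation forces a measure to be built from ranks.

**Theorem 8.** *For a submodular measure $\varphi$ the following are equivalent.*

(i) *For every connected graph $G$, the function $\varphi_G$ is non-separable and has the same splits as $G$.*

(ii) *$\varphi$ is non-trivial and $\varphi(J_{2,2})=\varphi(J_{1,1})$.*

(iii) *$\varphi=\beta\iota+\sum_q\alpha_q\rho_q$, where all coefficients are non-negative and $0<\sum_q\alpha_q<\infty$.*

*The expression in* (iii) *is unique. It is integer-valued if and only if $\beta$, $\alpha_0$ and all the numbers $\alpha_{p^j}/j$ are integers.*

Every expression as in (iii) is a submodular measure, by Proposition 4.

Two lines of earlier work are close to these results. Eiben, Ganian, Hamm, Jaffke and Kwon [6] use Ramsey's theorem to classify the widths defined by the largest member of a prescribed family occurring in a cut. Their cut functions have this special form and need not be submodular. Here the form is arbitrary and submodularity is the hypothesis.

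In ring theory, Jaikin-Zapirain and López-Álvarez [7] describe the Sylvester rank functions of a Dedekind domain. For $\mathbb Z$ these are the convex combinations of the $\rho_q$. Such a function is defined on all integer matrices and is assumed not to increase under matrix multiplication, whereas a measure carries no algebraic assumption. The main step in proving Theorem 8 is to derive algebraic invariance from submodularity. The calculation of the coefficients then follows [7].

## 3. Applications

Consider a tree of maximum degree three whose leaves are the vertices of $G$. Each of its edges determines a cut of $G$. The *$\varphi$-width* of $G$ is the minimum, over such trees, of the largest value of $\varphi_G$ on these cuts.

The $\sigma$-width is the carving-width. The $\nu$-width is bounded on the same classes as the tree-width [13]. The $\rho_2$-width is the rank-width, which Oum and Seymour [10] introduced in order to approximate clique-width by a submodular function. Equivalent measures have widths bounded on the same classes, so Theorem 7 gives the following.

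**Corollary 9.** *The width defined by a non-trivial submodular measure is bounded on the same graph classes as one of carving-width, tree-width and rank-width.* ∎

Thus the method of [10], applied to measures, reaches no class of unbounded rank-width. For example, no submodular measure captures mim-width, which is bounded on interval graphs although rank-width is not [13].

There is also a quantitative consequence. Boolean-width [13] is defined by the logarithm of the number of distinct unions of rows. No non-trivial submodular measure is bounded by a polynomial in this quantity. Such a measure would fall under Theorem 7(c), and so would be at least $\varepsilon(n-1)$ on the matrix $J-I$ of order $n$. That matrix has at most $n+2$ unions of rows.

We return to decompositions. The applications in [4] have two features: the function decomposes when the object does, and the function determines the object. For the split decomposition these cannot both hold, whether or not the functions come from a measure.

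**Theorem 10.** *Suppose that each connected graph $G$, with vertices from a fixed infinite set, is assigned a non-separable submodular function $f_G$ on its vertex set, with $f_G(\emptyset)=0$. Suppose that $G\to\{G_1,G_2\}$ implies $f_G\to\{f_{G_1},f_{G_2}\}$. Then any two stars on the same set of at least three vertices have the same function.*

**Proof.** On a set $E$ put $u_1(A)=\min(|A|,1)$ and $u_2(A)=\min(|A|,|E|-1)$. We use the following case of [4, Theorem 9(a)]. If $|E|\ge5$ and every partition into two parts of size at least two is a split of $f$, then $f=\gamma_1u_1+\gamma_2u_2+m$ with $m$ modular.

Such an expression is unique whenever $|E|\ge3$. Indeed, for $i\ne j$,

$$\gamma_1=f(i)+f(j)-f(\{i,j\}),\qquad \gamma_1+\gamma_2=c_f(i),\qquad m(i)=f(E)-f(E-i).$$

Substitution in (1) shows that $f_1$ and $f_2$ have the same form on their own domains, with the same $\gamma_1,\gamma_2$.

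Let $S,S'$ be the two stars and let $e$ be a common leaf. Let $T$ be a star with centre $e$ and three new leaves. There is a star $G$ on at least five vertices with $G\to\{S,T\}$. Every partition of $G$ into two parts of size at least two is a split, so $f_G$ has the above form. Hence $f_S$ and $f_T$ have this form with equal coefficients $\gamma_1,\gamma_2$. The same holds for $f_{S'}$ and $f_T$.

Finally, each vertex of $S$ or $S'$ is the marker in a decomposition of some larger graph having that star as a member. Since (1) gives $f_1(E_1+e)=f_1(E_1)$, the modular parts of $f_S$ and $f_{S'}$ vanish. ∎

## 4. Set families and Boolean functions

If the function is not required to determine the object, the theory of [4] covers considerably more than graphs.

Let $P$ be a multilinear polynomial over $\mathbb Q$ in variables $x_j$, $j\in E$. Let $R_P(A)$ be the rank of the matrix whose $(S,T)$ entry, for non-empty $S\subseteq A$ and non-empty $T\subseteq\bar A$, is the coefficient of $\prod_{j\in S\cup T}x_j$. Call $P$ *connected* if $R_P(A)>0$ for every non-empty proper subset $A$. Given a partition $\{E_1,E_2\}$ and multilinear polynomials $P_i=P_i^0+x_eQ_i$ on $E_i+e$, where $P_i^0,Q_i$ do not involve $x_e$, their *composition* is

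$$P=P_1^0+P_2^0+Q_1Q_2 .$$

Taking ranks over the field of rational functions, define

$$h_P(A)=\operatorname{rank}\,(\partial_i\partial_jP)_{i\in A,\ j\in\bar A},\qquad f_P(A)=|A|+h_P(A).$$

The value $h_P(A)$ depends only on the monomials which meet both $A$ and $\bar A$. The use of derivatives to detect decomposability goes back to Leontief [9], and Abelson [1] used the rank of this matrix to bound communication.

**Theorem 11.** *Let $P$ be a multilinear polynomial over $\mathbb Q$, and let $g(k)=2^k-1$. Then $f_P$ is submodular, with connectivity function $2h_P$, and*

$$h_P(A)\le R_P(A)\le g(g(h_P(A))).$$

*If $P$ is connected, a partition with $|E_1|,|E_2|\ge2$ is a split of $f_P$ if and only if $P$ is a composition of polynomials $P_i$ on $E_i+e$. For every such composition, $f_P\to\{f_{P_1},f_{P_2}\}$.*

**Proof.** The Hessian of $P$ is symmetric, so $h_P(A)=h_P(\bar A)$, and $h_P$ is submodular by the proof of Proposition 4.

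We claim that multilinear polynomials $v_1,\dots,v_m$ without constant terms, over a field $K$ of characteristic zero, span a space of dimension at most $g(k)$, where $k$ is the rank of their Jacobian matrix. Choose a non-zero $k\times k$ minor of that matrix. Assign values in $K$ to all variables except the $k$ which index the minor, so that the minor stays non-zero. By the Jacobian criterion, $K[v_1,\dots,v_m]$ and its image both have transcendence degree $k$. A surjection between finitely generated domains over $K$ of equal transcendence degree is injective. So the span of $1,v_1,\dots,v_m$ embeds in the space of multilinear polynomials in $k$ variables, which has dimension $2^k$. This proves the claim.

Write $x$ for the variables in $A$ and $y$ for the others. Let $P'=\sum_Tv_T(x)y^T$ be the sum of the terms of $P$ involving both kinds. It is a sum of $R_P(A)$ products $u(x)w(y)$, so $h_P(A)\le R_P(A)$. Apply the claim over $K=\mathbb Q(x)$ to the polynomials $\partial_iP'$, $i\in A$. It shows that the matrix $(\partial_iv_T)$ has rank at most $g(h_P(A))$. Applying it again, over $\mathbb Q$, to the $v_T$ gives the upper bound.

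In particular, $h_P(A)=R_P(A)$ whenever either is at most one. Let $P$ be connected. Singletons have $h_P=1$, so the splits of $f_P$ are the partitions with $|E_1|,|E_2|\ge 2$ and $R_P(E_1)=1$. These are exactly the ones across which $P$ is a composition.

Consider such a composition, and let $A\subseteq E_1$. The matrix defining $h_P(A)$ is obtained from the one defining $h_{P_1}(A)$ in two steps. First $Q_2$ is substituted for $x_e$. Then column $e$ is replaced by its multiples by $\partial_jQ_2$, $j\in E_2$. Since $Q_2$ is a non-constant polynomial in new variables, neither step changes the rank. Thus $f_P(A)=f_{P_1}(A)$, and by symmetry

$$f_P(A\cup E_2)+f_P(E_1)-f_P(E)=|A|+1+h_P(E_1\setminus A)=f_{P_1}(A+e).$$

This is (1), and the same argument applies to $P_2$. ∎

For a family $\mathcal H$ of subsets of $E$, each of size at least two, take $P=\sum_{F\in\mathcal H}\prod_{j\in F}x_j$. This polynomial is connected when $\mathcal H$ is a connected hypergraph. Composition becomes the composition of set families in [5]: the members avoiding $e$ are kept, and each pair of members $F_1,F_2$ containing $e$, one from each family, gives $(F_1\cup F_2)-e$. A 0–1 matrix of rank one is a product of 0–1 vectors, so every split of $f_P$ comes from a composition of families. For a graph, $h_P=(\rho_0)_G$.

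Next let $F$ be a Boolean function depending on all its variables, and let $p_F$ be its multilinear extension. Take $P=x_0p_F$, where $x_0$ is a new variable. Let $B$ be a non-empty set of variables of $F$, written $y$, and write $x$ for the other variables of $F$. By Möbius inversion, $R_P(B)$ is the affine dimension of the set of subfunctions $F(\cdot,y)$. Hence $P$ is connected.

An affine line contains at most two 0–1 vectors. So $R_P(B)=1$ exactly when there are two subfunctions, that is, when $F=F_1(x,F_2(y))$ for Boolean functions $F_1,F_2$. In that case $P$ is the composition of $x_0p_{F_1}$ and $x_ep_{F_2}$. The substitution decomposition of Boolean functions is therefore also an instance of (1).

## 5. Proofs

Fix a submodular measure $\varphi=\beta\iota+\psi$ as in Proposition 5, and put $a=\psi(J_{1,1})$. Within a given matrix $M$, let $\psi(X,Y)$ be the value of $\psi$ on the submatrix $M[X,Y]$ with rows $X$ and columns $Y$. We first show that $\psi$ satisfies the inequality familiar from Schrijver's linking systems [12].

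**Lemma 12.** $\psi(X,Y)+\psi(X',Y')\ge\psi(X\cap X',Y\cup Y')+\psi(X\cup X',Y\cap Y')$.

**Proof.** Start with $M[X\cup X',Y\cup Y']$. Add a duplicate of each row in $X\cap X'$, and a set $Y^*$ consisting of a duplicate of each column in $Y\cap Y'$. In the bipartite graph $G$ of the resulting matrix, take

$$A=X\cup(Y'\setminus Y)\cup Y^*,\qquad B=X'\cup(Y\setminus Y')\cup Y^*.$$

The cut matrix of $A$ is $M[X,Y]\oplus M[X',Y']^T$, and that of $B$ is its transpose, up to permutations. Likewise the cut matrix of $A\cap B$ is $M[X\cap X',Y\cup Y']\oplus M[X\cup X',Y\cap Y']^T$, and that of $A\cup B$ is its transpose. The submodular inequality for $\psi_G$ is thus twice the required one. ∎

**Lemma 13.** (a) *The function $\psi(X,Y)$ is increasing, submodular and subadditive in each argument. In particular $\psi\le a\sigma$, and $\varphi$ is non-trivial if and only if $a>0$.*

(b) $\psi\begin{pmatrix}K&*\\0&L\end{pmatrix}\ge\psi(K)+\psi(L)$.

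(c) *Choose a row and a column of $M$. Let $N$ be obtained by deleting them, and $M'$ by replacing each of them with $t$ copies. Then $\psi(M')-\psi(N)\le t^2(\psi(M)-\psi(N))$.*

**Proof.** In Lemma 12, the choice $X'\subseteq X$, $Y'=\emptyset$ gives monotonicity, and $Y'=Y$ gives submodularity. Non-negative submodular functions are subadditive. Columns are handled by transposition. If $a=0$ then $\psi=0$, while if $a>0$ then $\psi$ is unbounded on identity matrices. This proves (a).

For (b), let $(X,Y)$ be the whole matrix and $(X',Y')$ the zero block.

For (c), let $N=M'[X,Y]$. For sets $U,V$ of copies of the chosen row and column, the function $\psi(X\cup U,Y\cup V)-\psi(N)$ is non-negative and submodular in each of $U,V$. It is therefore subadditive in each. Its value on a pair of singletons is $\psi(M)-\psi(N)$. ∎

**In Lemmas 14–17 we assume that $\psi(J_{2,2})=a$.** By Lemma 13(a) and (c), $\psi(J_{m,n})=a$ for all $m,n\ge1$. Hence adjoining a line increases $\psi$ by at most $a$. Repeating a line with $d$ ones increases it by at most $\psi(J_{2,d})-\psi(J_{1,d})=0$.

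**Lemma 14.** *Let $u,v,w$ be 0–1 vectors with $u+v=w$. If two of them are rows of $M$, then adjoining the third does not change $\psi(M)$.*

**Proof.** If $u$ or $v$ is zero, the new row is zero or a repetition. Otherwise, by submodularity, it suffices to treat the matrix consisting of the two given rows. After deleting zero and repeated columns, the three vectors are $(1,0),(0,1),(1,1)$. Together they have value at most $2a$, since there are two columns. Any two of them have value at least $2a$, by Lemma 13(b). ∎

For a matrix $M$ with $n$ columns, let $\Gamma(M)$ be the quotient of $\mathbb Z^n$ by the lattice generated by the rows. Put

$$D(M)=an-\psi(M).$$

We identify a row with the set of columns in which it has ones. An *extension* adjoins a new column $z$, zero in all old rows, and a new row $S+z$, where $S$ is any set of old columns. By Lemma 13(b) and the bound for a single row, it increases $\psi$ by exactly $a$. So it preserves $D$. It also preserves the group, in which $z$ represents minus the sum of $S$.

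**Lemma 15.** *Adjoining a 0–1 row $r$ which is an integer combination of the rows of $M$ does not change $\psi(M)$.*

**Proof.** We may assume $r\neq 0$. Write

$$r+r_1+\dots+r_k=s_1+\dots+s_l, \tag{2}$$

where the $r_i$ and $s_j$ are rows of $M$, with repetitions allowed. For each column $x$ of $M$, make an extension with new column $\bar x$ and row $\{x,\bar x\}$. Then make extensions with new columns $x^1,\dots,x^l$ and rows $\{\bar x,x^i\}$. These increase $\psi$ by the same amount whether or not $r$ is present. It therefore suffices to prove the assertion for the extended matrix.

Call a set *available* if it can be obtained from the rows of the extended matrix by repeatedly taking disjoint unions and differences of nested sets. By Lemma 14, all available sets can be adjoined without changing $\psi$. By monotonicity, we need only show that $r$ is available.

Let $y,y'\in\{x,x^1,\dots,x^l\}$. If $S$ is available and contains $y$ but neither $y'$ nor $\bar x$, then

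$$S-y+y'=(S\cup\{\bar x,y'\})\setminus\{\bar x,y\} \tag{3}$$

is available.

Each original column $x$ occurs the same number $m_x\le l$ of times on the two sides of (2). On each side replace its occurrences by $x^1,\dots,x^{m_x}$. The resulting sets $r',r_1',\dots,r_k'$ partition a set $U$, and so do $s_1',\dots,s_l'$. By (3), all the $r_i'$ and $s_j'$ are available. Hence $U$ is available, and so is $r'$. Using (3) again, we recover $r$ from $r'$. ∎

The next proof adapts Tietze's transformations of group presentations to 0–1 relations.

**Lemma 16.** *$D(M)$ depends only on the isomorphism type of $\Gamma(M)$.*

**Proof.** A *list* for an abelian group $\Gamma$ is a finite multiset $F$ of generators whose lattice of relations is generated by 0–1 vectors. The columns of $M$ form a list for $\Gamma(M)$. If the rows of two matrices generate the same lattice, then Lemma 15 shows that each has the same value of $D$ as the matrix containing the rows of both. Thus each list has a well-defined value $D(F)$.

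An extension adjoins to a list the negative of the sum of some of its members, and preserves $D$. By extensions we can adjoin any number of copies of $-x$ and of $x$, for each member $x$. We can therefore adjoin any prescribed element of $\Gamma$, along with some auxiliary elements.

Let $F,F'$ be lists for $\Gamma$. One sequence of extensions leads from $F$ to a multiset $F+F'+K$, and another from $F'$ to $F+F'+K'$. After the first sequence, carry out those steps of the second which add members of $K'$. All the elements needed for these steps are present, and we reach $F+F'+K+K'$. By symmetry the same list can be reached from $F'$. Hence $D(F)=D(F')$. ∎

A single zero column has group $\mathbb Z$. The matrix $J-I$ of order $m+1$ has group $\mathbb Z/m$, since its relations say that each generator equals the sum of all $m+1$ of them. Taking direct sums, we see that $D(\Gamma)$ is defined for every finitely generated abelian group.

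**Lemma 17.** *The function $D$ is non-negative and additive on direct sums. It satisfies $D(\mathbb Z)=a$ and $D(\mathbb Z/m)\le a$. For each subgroup $\Gamma'$ of $\Gamma$,*

$$D(\Gamma)\le D(\Gamma')+D(\Gamma/\Gamma').$$

**Proof.** Each column adds at most $a$ to $\psi$, so $D\ge0$. Additivity follows from Proposition 5, and $D(\mathbb Z)=a$ from the definition. Adjoining a row of ones to $J-I$ makes the group trivial, so it lowers $D$ to zero. One row lowers $D$ by at most $a$, and hence $D(\mathbb Z/m)\le a$.

Choose a list $F'$ for $\Gamma'$ and, using extensions, a list $F\supseteq F'$ for $\Gamma$. Form the matrix of all 0–1 relations of $F$. Put last the columns of $F'$ and the rows supported on them. The matrix then has the form in Lemma 13(b), with $\Gamma(L)\cong\Gamma'$ and $\Gamma(K)\cong\Gamma/\Gamma'$. The inequality follows. ∎

**Proof of Theorem 8.** Suppose (iii) holds. By Proposition 4, the least value of $\varphi$ on non-zero matrices is positive, and is attained exactly when the non-zero rows are equal. In a connected graph with at least two vertices, single vertices attain it. This gives (i).

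Suppose (i) holds. Attach a path of two edges to a vertex of $K_4$. The resulting graph has splits whose cut matrices reduce to $J_{2,2}$ and to $J_{1,1}$, so these have equal values. It also has a partition into parts of size at least two which is not a split, so $\varphi$ is non-trivial. This gives (ii).

Suppose (ii) holds, so that Lemmas 14–17 apply and $a>0$. Fix a prime $p$ and put $d_j=D(\mathbb Z/p^j)$, with $d_0=0$. In $\mathbb Z/p^{j+1}\oplus\mathbb Z/p^{j-1}$, the subgroup generated by $(p,1)$ and its quotient are both cyclic of order $p^j$. By Lemma 17,

$$\alpha_{p^j}:=j\,(2d_j-d_{j-1}-d_{j+1})\ge0. \tag{4}$$

The sequence $d_j$ is concave and lies in $[0,a]$, so its differences decrease to zero. Telescoping gives

$$d_k=\sum_{j\ge1}\alpha_{p^j}\frac{\min(j,k)}{j},\qquad \lim_{k\to\infty}d_k=\sum_{j\ge1}\alpha_{p^j}.$$

A direct sum of finitely many cyclic groups of coprime orders is cyclic, so its value is at most $a$. Consequently $\alpha_0:=a-\sum_{q>0}\alpha_q$ is non-negative.

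Let $D_0(\Gamma)$ be the free rank of $\Gamma$, and let $D_q(\Gamma)=\log_q|\Gamma/q\Gamma|$ for $q>0$. We have shown that $D=\sum_q\alpha_qD_q$ on $\mathbb Z$ and on each $\mathbb Z/p^k$. By additivity this holds on all finitely generated abelian groups. Since $D_q(\Gamma(M))=n-\rho_q(M)$ and $\sum_q\alpha_q=a$, we obtain $\psi=\sum_q\alpha_q\rho_q$. This gives (iii).

In any expression (iii) we must have $\beta=2\varphi(J_{1,1})-\varphi(J_{1,1}\oplus J_{1,1})$. The remaining coefficients are then determined by (4) and by their sum $a$. These formulas give the stated integrality conditions when $\varphi$ is integer-valued. The converse holds because $j\rho_{p^j}$ is integer-valued. ∎

We now drop the assumption on $J_{2,2}$. Let $M^{(t)}$ be obtained from $M$ by replacing every line with $t$ copies.

**Lemma 18.** *Suppose that $\varphi$ is non-trivial and $b=\sup_n\psi(J_{n,n})$ is finite. Then $\psi^*(M)=\lim_t\psi(M^{(t)})$ exists, and $\psi^*\ge\alpha\rho_p$ for some prime $p$ and some $\alpha>0$. If $\varphi$ is integer-valued, we may take $\alpha=1$.*

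**Proof.** By Lemma 13(a), the sequence $\psi(M^{(t)})$ increases and is at most $b\sigma(M)$. The limit $\psi^*$ is a measure and is additive on direct sums. It is submodular, as we see by replacing each vertex of a graph with $t$ non-adjacent copies and letting $t\to\infty$.

Also $\psi^*(J_{2,2})=\psi^*(J_{1,1})=b\ge a>0$. Theorem 8 gives $\psi^*=\sum_q\alpha_q\rho_q$, where the coefficient of $\iota$ vanishes by additivity. Choose $q$ with $\alpha_q>0$ and a prime $p$ dividing $q$, taking any prime if $q=0$. Then $\psi^*\ge\alpha_q\rho_p$ by Proposition 4. If $\varphi$ is integer-valued, then so is $\psi^*$, and $\alpha_q\ge1$. ∎

**Proof of Theorem 6.** Since $\varphi\ge\psi$, it suffices to bound the integer-valued measure $\psi$. Call $M$ *stable* if the deletion of any single line leaves $\psi(M)$ unchanged.

Let $M$ be stable. By submodularity, repeating a line increases $\psi$ by at most the decrease caused by deleting it, which is zero. The new matrix is again stable, because deleting one of its lines leaves a matrix containing $M$ less at most one line. Hence $\psi(M^{(t)})=\psi(M)$ for all $t$.

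If $\psi(J_{n,n})$ is bounded, let $\mu=\rho_p$ with $p$ as in Lemma 18. A stable matrix then satisfies $\psi(M)=\psi^*(M)\ge\mu(M)$. If $\psi(J_{n,n})$ is unbounded, let $\mu=\nu$. A stable matrix must then be zero, since otherwise $M^{(t)}$ contains $J_{t,t}$. So again $\psi(M)\ge\mu(M)$.

If $M$ is not stable, deleting some line lowers $\psi$ by at least one and lowers $\mu$ by at most one. Induction on the number of lines gives $\psi\ge\mu$. Since $\nu\ge\rho_p$ for every $p$, both assertions follow. ∎

**Proof of Theorem 7.** As $0\le\varphi-\psi\le\beta\iota\le\beta\rho_0$, it suffices to prove the statements for $\psi$. Recall that $a>0$.

(a) We have $\psi\le a\sigma$. Suppose $\psi(M)\le k$. Since $\psi(J_{1,n})$ is unbounded, each line of $M$ has at most $\Delta$ ones, where $\Delta\ge1$ depends only on $k$ and $\psi$. Repeatedly choose an entry equal to one, and delete all rows with a one in its column and all columns with a one in its row. Each step removes at most $2\Delta^2$ ones, and the chosen entries form an identity submatrix. That submatrix has order at most $k/a$. Hence $\sigma(M)\le2\Delta^2k/a$.

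(b) By König's theorem the ones of $M$ are covered by $\nu(M)$ lines, so $\psi(M)\le\nu(M)\sup_n\psi(J_{1,n})$.

Suppose $\nu(M)\ge t^2$. Take a submatrix of order $t^2$ with ones on its diagonal, after permuting lines. Let $M_0,\dots,M_{t^2}$ be its leading principal submatrices. For some $j$ we have $\psi(M_{j+1})-\psi(M_j)\le\psi(M)/t^2$. Replace the last row and the last column of $M_{j+1}$ with $t$ copies each. The result contains $J_{t,t}$, so Lemma 13(c) gives

$$\psi(J_{t,t})\le\psi(M_j)+\psi(M)\le2\psi(M).$$

Thus a bound on $\psi(M)$ bounds $t$, and hence $\nu(M)$.

(c) Let $b,\alpha,p$ be as in Lemma 18. Its proof gives $\psi\le\psi^*=\sum_q\alpha_q\rho_q\le b\rho_0$.

Fix $t$ with $b-\psi(J_{t,t})\le\alpha/4$. Given $M$, let $k=\rho_p(M)$ and choose a $k\times k$ submatrix $N$ which is non-singular modulo $p$. For $T>t$, pass from $N^{(t)}$ to $N^{(T)}$ in $2k$ steps, each of which raises the number of copies of one line from $t$ to $T$. Since $N$ has no zero line, the line being copied has $d\ge t$ ones. By submodularity the step increases $\psi$ by at most

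$$\psi(J_{T,d})-\psi(J_{t,d})\le b-\psi(J_{t,t})\le\alpha/4.$$

Letting $T\to\infty$ and using subadditivity, we obtain

$$\alpha k\le\psi^*(N)\le\psi(N^{(t)})+\alpha k/2\le t^2\psi(N)+\alpha k/2.$$

Therefore $\psi(M)\ge\psi(N)\ge\dfrac{\alpha}{2t^2}\,\rho_p(M)$. ∎

We do not know whether a linear lower bound in terms of some $\rho_p$ holds for all real-valued measures in cases (a) and (b) of Theorem 7. For integer-valued measures it holds by Theorem 6.
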